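# Random versus Targeted Investment in a Social Network with Noisy Influence Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the competing camps model of Dhamal, Ben-Ameur, Chahed and Altman, random investment is optimal on an undirected network whose nodes weigh all their sources of influence equally. We ask what happens when the weights are equal only in distribution. Each node gives i.i.d. positive scores of finite mean to its neighbors, its bias and the two camps, and normalizes them. Assume linear influence and unbounded investment per node. We prove that, for a camp that knows the graph but not the scores, random investment is optimal on every network if and only if the scores are constant or Gamma distributed. For Gamma scores of fixed shape $\beta$, learning the weights multiplies the camp's influence by a factor between $(1-o(1))\frac{\ln n}{\beta\ln\ln n}$ and $(1+o(1))\frac{\ln n}{\beta}$, with high probability, on every connected network with $n$ nodes. Both constants are sharp. For Gamma scores and a concave power influence function, the expected factor is at most an explicit constant, which is also sharp.

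## I. Introduction

A camp that wants to shift the total opinion of a network must decide where to spend its budget. Dhamal et al. [1] solve this problem for two competing camps under Friedkin–Johnsen dynamics [2]. Each camp ranks the nodes by a Katz-type centrality multiplied by the weight that the node gives to the camp.

They also find a case in which the ranking is useless. Under weighted cascade weights, a node of degree $d$ gives weight $1/(d+3)$ to each neighbor, to its own bias and to each camp. All nodes of an undirected network are then equally good targets, so a random strategy is optimal [1, Proposition 4]. This paper studies whether that conclusion survives noise.

### A. Motivation

Equal weights are a natural choice when nothing is known about whom a node trusts. But lack of knowledge justifies only equality in distribution. For example, the weighted cascade weights of a node are the centroid of the simplex of nonnegative weights summing to one. A uniformly random point of that simplex treats the sources just as symmetrically.

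This raises two questions.

1. Centrality is nonlinear in the weights, so unbiased noise may favor some positions in the graph. For which noise laws is the graph still of no use to a camp?
2. Noise breaks the tie among the nodes. How much does a camp gain by measuring the actual weights, and how much can the graph change this gain?

### B. Related Work

The closest result is [1, Proposition 4]. A related invariance of the total opinion on undirected graphs appears in Gionis, Terzi and Tsaparas [3]. Both concern deterministic weights that come from symmetric edge strengths. Independent noise on the two directions of an edge destroys this symmetry.

Akbarpour, Malladi and Saberi [4] compare random and optimal seeding in contagion models. Galeotti, Golub and Goyal [5] study targeting in network games, and Brown and Patange [6] study it in random graphs with limited information. Robust versions of opinion maximization are treated in [1, Section VII] and by Theologis et al. [7]. To our knowledge, the two questions above have not been considered.

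Our main tool is Sabot's time reversal lemma for random walks in Dirichlet environments [8], [9]. The idea of adding a flow to the Dirichlet parameters also comes from Sabot, who used it to bound moments on lattices and tori [8], [10]. We use the lemma in a form where independent Gamma inputs produce independent Gamma outputs. This resembles the Burke property of the log-gamma polymer [11]; see [12] for stationary measures of directed Dirichlet walks.

Poudevigne [13] characterizes Dirichlet environments by independence of the reversed transition probabilities. Our characterization assumes only an identity of first moments, on trees. Its last step solves a differential equation for a transform, in the manner of Lukacs [14].

We also use a truncated second moment argument for likelihood ratios, familiar from testing problems such as [15]. Our estimate for paths is a tail bound for a perpetuity, of the kind studied by Goldie and Grübel [16].

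### C. Contributions of the Paper

Networks are finite, simple and undirected. Influence is linear and investment per node is unbounded, unless stated otherwise.

- Among i.i.d. positive scores of finite mean, exactly the constant and Gamma laws keep random investment optimal on every network for a camp that knows only the graph. (Section III)
- For Gamma scores, the camps' decision parameters are conditional expectations of i.i.d. Gamma variables. This gives upper bounds on the gain from knowing the weights that do not depend on the graph, including a sharp bound for concave power influence. (Section IV)
- For Gamma scores of fixed shape $\beta$, the gain on a connected network is asymptotically between $\ln n/(\beta\ln\ln n)$ and $(\ln n)/\beta$. Paths attain the lower value, and networks with many high-degree nodes attain the upper value. (Section V)

The upper bounds in Section IV follow quickly from time reversal. The main work is the necessity of the Gamma law and the lower bound for every connected network.

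## II. Model

### A. Friedkin–Johnsen Model with Two Camps

Let $N$ be the set of $n$ nodes. Write $d_i$ for the degree of $i$, and $j\sim i$ for adjacency. The good and bad camps invest $x_i,y_i\ge0$ in node $i$, within budgets $k_g,k_b>0$. Node $i$ has bias $v_i^0$ and updates its opinion by

$$v_i\leftarrow w_{ii}^0v_i^0+\sum_{j\sim i}w_{ij}v_j+w_{ig}x_i-w_{ib}y_i .$$

Let $\mathbf w=(w_{ij})$ and $\mathbf r=(\mathbf I-\mathbf w^T)^{-1}\mathbf 1$. As shown in [1], the steady state satisfies

$$\sum_i v_i=\sum_i r_iw_{ii}^0v_i^0+\sum_i r_iw_{ig}x_i-\sum_i r_iw_{ib}y_i. \tag{1}$$

The two camps' problems separate, so we take the side of the good camp. We call the middle sum on the right its *contribution*.

### B. Random Weights

Node $i$ has $d_i+3$ *slots*. These are an *arc* $(i,j)$ for each neighbor $j$, and three *exits* $(i,0),(i,g),(i,b)$ for its bias and the camps. All slots receive i.i.d. positive *scores* $\xi_e$ of finite mean. In particular, opposite arcs have independent scores. A slot $e$ of node $i$ has weight

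$$w_e=\frac{\xi_e}{\sum_{e'\text{ a slot of }i}\xi_{e'}} .$$

Constant scores give the weighted cascade weights. Write $\mathrm{Gamma}(\beta)$ for the law with density $z^{\beta-1}e^{-z}/\Gamma(\beta)$. Its variance divided by its squared mean is $1/\beta$. For $\beta=1$, each node's weights are uniform on the simplex.

| Symbol | Meaning |
|---|---|
| $q_i=3r_iw_{ig}$ | decision parameter of the good camp |
| $q_i'=3r_iw_{ib}$ | decision parameter of the bad camp |
| $R=\max_i q_i$ | value of the good camp's best target |
| $H_n$ | $1+\frac12+\dots+\frac1n$ |

Consider the walk that chooses a slot of its current node according to the weights. It moves if the slot is an arc and stops if it is an exit. Let $K_{je}$ be the probability, given the weights, that the walk from $j$ stops at exit $e$. Since $(\mathbf I-\mathbf w)^{-1}$ counts expected visits,

$$q_i=3\sum_jK_{j,(i,g)},\qquad \sum_i\mathbb Eq_i=n. \tag{2}$$

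The second identity holds because every walk stops and the three exits of a node are exchangeable.

An *uninformed* camp knows the graph and the score law, and maximizes its expected contribution $\frac13\sum_ix_i\mathbb Eq_i$. The *random strategy* invests the budget in a uniformly random node and earns $k_g/3$ in expectation. By (2), it is optimal exactly when $\mathbb Eq_i=1$ for every $i$.

An *informed* camp knows the weights and earns $k_gR/3$. The *gain* is the informed camp's optimal contribution divided by the uninformed camp's optimal expected contribution.

All asymptotics have $\beta$ fixed, and implicit constants may depend on $\beta$. "With high probability" (whp) means with probability tending to one as $n\to\infty$.

### C. Time Reversal

We use the following published result [8, Lemma 1], [9, Lemma 3].

> Give the arcs of a finite strongly connected digraph positive parameters, with equal incoming and outgoing sums at every vertex. Let $\omega$ be a transition matrix whose rows are independent Dirichlet vectors with these parameters, and let $\pi$ be its stationary distribution. Then the rows of $\check\omega(z',z)=\pi(z)\omega(z,z')/\pi(z')$ are independent Dirichlet vectors, each reversed arc retaining its parameter.

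Let $V\subseteq N$ be nonempty. An *outlet* of $V$ is a slot of a node in $V$ that is either an exit or an arc leaving $V$. Let $K^V_{je}$ be the probability that $e$ is the first outlet used by the walk from $j\in V$.

**Claim 1.** *Suppose the slots of the nodes in $V$ have independent scores $\xi_e\sim\mathrm{Gamma}(\alpha_e)$, and that the supplies*

$$a_j=\sum_{e\text{ a slot of }j}\alpha_e-\sum_{i\in V,\ i\sim j}\alpha_{(i,j)}\qquad(j\in V)$$

*are positive. Take $\gamma_j\sim\mathrm{Gamma}(a_j)$, independent of each other and of the scores. Then the variables $Z_e=\sum_{j\in V}\gamma_jK^V_{je}$, indexed by the outlets, are independent with laws $\mathrm{Gamma}(\alpha_e)$.*

*Moreover, for any set $F$ of outlets, the variable*

$$M_F=\sum_{j\in V}a_j\sum_{e\in F}K^V_{je}$$

*has mean $\alpha_F=\sum_{e\in F}\alpha_e$ and variance at most $\alpha_F$.*

*Proof.* Keep the arcs inside $V$. Add a vertex $*$ and arcs $*\to j$ with parameters $a_j$. Replace each outlet $e$ of a node $i$ by a new vertex $o_e$ and arcs $i\to o_e\to *$, both with parameter $\alpha_e$. This digraph is strongly connected. The parameter sums balance at every vertex other than $*$, and hence also at $*$.

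Put $S=\sum_j\gamma_j$. Use the given weights at the nodes of $V$ and the weights $\gamma_j/S$ at $*$. These form a Dirichlet environment independent of $S$.

The ratio $\check\omega(*,o_e)=\pi(o_e)/\pi(*)$ is the expected number of visits to $o_e$ during an excursion from $*$, which equals $Z_e/S$. Thus $(Z_e/S)_e$ is Dirichlet with parameters $(\alpha_e)$ and is independent of $S$. Also $S$ is Gamma with shape $\sum_ja_j$, the sum of the outlet parameters. This proves the first assertion.

The second follows because $M_F$ is the conditional expectation of $\sum_{e\in F}Z_e$ given the scores. ∎

## III. When the Random Strategy Remains Optimal

**Proposition 1.** *For i.i.d. positive scores of finite mean, the following are equivalent.*

1. *The random strategy is optimal for an uninformed camp on every network.*
2. *It is optimal for an uninformed camp on every tree.*
3. *The scores are almost surely constant or have a Gamma distribution.*

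*Proof.* Clearly 1 implies 2. The proof that 2 implies 3 is in Appendix A.

Assume 3. Constant scores are covered by [1, Proposition 4]. Otherwise rescale the scores to be $\mathrm{Gamma}(\beta)$, and apply Claim 1 with $V=N$ and $F=\{(i,g)\}$. All supplies equal $3\beta$, so $M_F=\beta q_i$ by (2). Hence $\mathbb Eq_i=1$. ∎

**Insight 1.** Treating all sources alike is not enough to make the graph irrelevant. For every other score law of finite mean, there is a tree on which a camp can beat the random strategy without observing any weight.

From here on, except in Appendix A, the scores are $\mathrm{Gamma}(\beta)$. With linear influence and unbounded investment, the gain is therefore $R$.

## IV. Upper Bounds on the Gain from Targeting

### A. Comparison with Independent Nodes

We first describe a change of measure used in several proofs. To *boost* a slot by $s$ is to change its score law to $\mathrm{Gamma}(\beta+s)$. The likelihood ratio is $\ell_s(\xi)=\xi^s\Gamma(\beta)/\Gamma(\beta+s)$. Since $(\ln\Gamma)''$ is decreasing,

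$$\mathbb E\ell_s^2=\frac{\Gamma(\beta+2s)\Gamma(\beta)}{\Gamma(\beta+s)^2}\le e^{cs^2},\qquad c=(\ln\Gamma)''(\beta). \tag{3}$$

Stirling's formula also gives $\mathbb E\ell_s^2=e^{O(s)}$ as $s\to\infty$.

A *funnel* into $i$, of width $D$ and strength $s$, is one of the following sets of boosts.

- **Direct:** boost $D$ arcs $(j,i)$ by $s$ each, and boost $(i,g)$ by $Ds$.
- **Relayed through a neighbor $u$ of $i$:** boost $D$ arcs $(j,u)$ with $j\ne i$ by $s$ each, and boost both $(u,i)$ and $(i,g)$ by $Ds$.

With $V=N$, the supplies are $3\beta+s$ at the $D$ nodes $j$ and $3\beta$ elsewhere. Let $\mathbb Q$ be the boosted law and $M=M_{\{(i,g)\}}$. Claim 1 and (2) give

$$q_i\ge\frac{3M}{3\beta+s},\qquad \mathbb E_{\mathbb Q}M=\beta+Ds,\qquad \operatorname{Var}_{\mathbb Q}M\le\beta+Ds. \tag{4}$$

**Proposition 2.** *On any network with $\mathrm{Gamma}(\beta)$ scores, there are $2n$ independent variables $\eta_i,\eta_i'$, each with law $\mathrm{Gamma}(\beta)/\beta$, such that*

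$$q_i=\mathbb E[\eta_i\mid\text{scores}],\qquad q_i'=\mathbb E[\eta_i'\mid\text{scores}].$$

*Moreover, $\mathbb E(\eta_i-q_i)^2\le C_\beta/(1+d_i)$, and likewise for $q_i'$. The constant $C_\beta$ depends only on $\beta$.*

*Proof.* Take $\eta_i=Z_{(i,g)}/\beta$ and $\eta_i'=Z_{(i,b)}/\beta$ in Claim 1, with $V=N$. This gives the conditional expectations, and hence

$$\mathbb E(\eta_i-q_i)^2=1/\beta-\operatorname{Var}q_i.$$

We may assume $d=d_i\ge1$. Take the direct funnel into $i$ of width $d$ and strength $1/d$, with likelihood ratio $L$. By (3), (4) and $\mathbb E\ell_1^2=1+1/\beta$,

$$\operatorname{Cov}(q_i,L)=\mathbb E_{\mathbb Q}q_i-1\ge\frac{3-1/d}{3\beta+1/d},\qquad \operatorname{Var}L\le\Big(1+\frac1\beta\Big)e^{c/d}-1.$$

Cauchy–Schwarz gives $\operatorname{Var}q_i\ge\operatorname{Cov}(q_i,L)^2/\operatorname{Var}L\ge1/\beta-O(1/d)$. The argument for $q_i'$ is the same. ∎

### B. Linear and Concave Influence

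Dhamal et al. also consider the bound $x_i\le1$, and the concave influence function obtained by replacing $x_i$ with $x_i^{1/t}$ in (1).

**Proposition 3.** *With $\mathrm{Gamma}(\beta)$ scores, the following hold uniformly over networks.*

*(a) For linear influence and unbounded investment, $R\le(1+o(1))(\ln n)/\beta$, whp and in expectation. If $\beta=1$, then $\mathbb ER\le H_n$.*

*(b) For linear influence, $x_i\le1$, $\beta=1$ and an integer budget $k_g\le n$, the expected gain is at most $1+H_n-H_{k_g}$.*

*(c) For influence $x_i^{1/t}$ with $t>1$ and unbounded investment, the expected gain is at most*

$$\frac1\beta\left(\frac{\Gamma(\beta+\kappa)}{\Gamma(\beta)}\right)^{1/\kappa},\qquad \kappa=\frac t{t-1}.$$

*It converges to this value along any sequence of networks whose minimum degree tends to infinity.*

*Proof.* Proposition 2 and Jensen's inequality give $\mathbb E\Phi(\mathbf q)\le\mathbb E\Phi(\boldsymbol\eta)$ for every convex $\Phi$.

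(a) For $0<\lambda<1$,

$$\mathbb Ee^{\lambda\beta R}\le\sum_i\mathbb Ee^{\lambda\beta\eta_i}=n(1-\lambda)^{-\beta}.$$

Take $\lambda=1-1/\ln n$ and apply the Markov and Jensen inequalities. When $\beta=1$, the $\eta_i$ are standard exponentials, whose maximum has mean $H_n$.

(b) The gain is the average of the $k_g$ largest coordinates of $\mathbf q$, which is a convex function. The $j$th largest of $n$ standard exponentials has mean $H_n-H_{j-1}$. Averaging over $j\le k_g$ gives the bound.

(c) By Hölder's inequality, the informed optimum is $\frac13k_g^{1/t}\|\mathbf q\|_\kappa$ and the uninformed optimum is $\frac13k_g^{1/t}n^{1/\kappa}$. The expected gain is therefore

$$n^{-1/\kappa}\,\mathbb E\|\mathbf q\|_\kappa\le(\mathbb E\eta_1^\kappa)^{1/\kappa},$$

which is the stated constant.

Each moment of $q_i$ is bounded uniformly over networks. If the minimum degree tends to infinity, Cauchy–Schwarz and Proposition 2 thus give $\max_i\mathbb E|q_i-\eta_i|^\kappa\to0$. Hence $n^{-1/\kappa}\mathbb E\|\mathbf q-\boldsymbol\eta\|_\kappa\to0$. The law of large numbers for the $\eta_i^\kappa$ gives the matching lower bound. ∎

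**Insight 2.** Suppose the weights are uniform on the simplex and influence is the square root of investment. Then learning every weight improves on an even split of the budget by an expected factor of at most $\sqrt2$, on any network of any size.

**Remark 1 (Common coupled constraints).** Under the constraints $x_i+y_i\le1$ of [1, Section VI], replacing $(\mathbf q,\mathbf q')$ by $(\boldsymbol\eta,\boldsymbol\eta')$ changes every payoff by at most $\frac13\sum_i(|q_i-\eta_i|+|q_i'-\eta_i'|)$. So the expected gap between the maxmin and minmax values is within $O\big(\sum_i(1+d_i)^{-1/2}\big)$ of a number that depends only on $n$, $\beta$ and the budgets.

## V. The Range of the Gain

This section concerns linear influence and unbounded investment. To prove lower bounds, we change the score law locally so that a good target becomes likely. If the change could be made in sufficiently many disjoint places, a good target is already likely under the original law.

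**Claim 2.** *Let $L_1,\dots,L_J$ be independent nonnegative variables of mean one, and let $\mathbb Q_k$ have density $L_k$ with respect to $\mathbb P$. For every event $\mathcal A$ and every $\Lambda>0$,*

$$\mathbb P(\mathcal A)\ge\min_k\big[\mathbb Q_k(\mathcal A)-\mathbb Q_k(L_k>\Lambda)\big]-\sqrt{\Lambda/J}.$$

*Also, $\mathbb Q_k(L_k>\Lambda)\le\mathbb EL_k^2/\Lambda$.*

*Proof.* The variable $W=J^{-1}\sum_kL_k\mathbf 1_{\{L_k\le\Lambda\}}$ has mean at most one and variance at most $\Lambda/J$. Hence $\mathbb E[W\mathbf 1_{\mathcal A}]\le\mathbb P(\mathcal A)+\sqrt{\Lambda/J}$. The left side is at least the displayed minimum. The last assertion is Markov's inequality under $\mathbb Q_k$. ∎

### A. The Case of an Arbitrary Connected Network

**Proposition 4.** *Fix $\beta,\delta>0$. With $\mathrm{Gamma}(\beta)$ scores, uniformly over connected networks on $n$ nodes,*

$$\mathbb P\left(R\ge(1-\delta)\frac{\ln n}{\beta\ln\ln n}\right)\longrightarrow1.$$

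The proof is in Appendix B. Since $R\ge0$, the same asymptotic lower bound holds for $\mathbb ER$.

**Insight 3.** Take a shortest path that, together with its neighbors, covers about $m$ nodes. Making at most about $3m$ scores small, each at a probability cost of order $m^{-\beta}$, turns it into a channel leading to one exit. The channel can then collect the walks of about $m$ nodes, giving $q_i\approx3m$. Solving $m^{3\beta m}\approx n$ yields the constant in Proposition 4.

### B. The Case of Many High-Degree Nodes

**Proposition 5.** *Suppose $n^{1-o(1)}$ nodes have degree at least $D=D(n)$, where $D/\ln n\to\infty$. With $\mathrm{Gamma}(\beta)$ scores, $R=(1+o(1))(\ln n)/\beta$, whp and in expectation.*

*Proof.* The upper bound is Proposition 3(a). We may take $D$ to be an integer. Fix $\varepsilon\in(0,1/2)$, and put $\tau=(1-\varepsilon)\ln n$ and $s=\tau/D=o(1)$.

Into each node $i$ of degree at least $D$, take a direct funnel of width $D$ and strength $s$. These funnels use disjoint slots, so their likelihood ratios are independent.

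Under the law boosted at $i$, (4) and Chebyshev's inequality give $q_i\ge(1-o(1))\tau/\beta$ whp. Also $\xi_{(i,g)}=(1+o(1))\tau$ whp, so Stirling's formula gives

$$\ln\ell_\tau(\xi_{(i,g)})=\tau+o(\tau).$$

By (3), the product of the other factors in the likelihood ratio has boosted mean at most $e^{cDs^2}=e^{o(\tau)}$. Thus the likelihood ratio is at most $n^{1-\varepsilon/2}$ whp under the boosted law.

Claim 2, with $\Lambda=n^{1-\varepsilon/2}$, now gives $R\ge(1-2\varepsilon)(\ln n)/\beta$ whp. ∎

The hypothesis holds if a fraction $(\ln n)^{-O(1)}$ of the nodes have degree at least $\ln^2n$, as happens with a power-law degree tail.

### C. The Case of a Path

**Proposition 6.** *On the path with $n$ nodes and $\mathrm{Gamma}(\beta)$ scores,*

$$R=(1+o(1))\frac{\ln n}{\beta\ln\ln n},$$

*whp and in expectation.*

*Proof.* The lower bound is Proposition 4. Number the nodes in order, and let $\theta_j$ be the total exit weight of node $j$. To reach $i$ from $j>i$, a walk must survive its first visit to each of $j,j-1,\dots,i+1$. Therefore

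$$q_i\le3(1+T_++T_-),\qquad T_+=\sum_{j>i}\prod_{k=i+1}^j(1-\theta_k),$$

where $T_-$ is the corresponding sum on the other side. The two sums are independent.

The total score $S$ of a node is independent of its exit weight $\theta$. Also $\mathbb ES\le5\beta$ and $\theta S\sim\mathrm{Gamma}(3\beta)$. By Jensen's inequality, for $z\ge0$,

$$\mathbb Ee^{-5\beta z\theta}\le\mathbb Ee^{-z\theta S}=(1+z)^{-3\beta}. \tag{5}$$

We show by induction on the number of terms that any such sum $T$ satisfies

$$\mathbb Ee^{3\beta\lambda T}\le\exp\big(5\beta(e^\lambda-1)\big)\qquad\text{for all }\lambda\ge0. \tag{6}$$

This holds for an empty sum. Otherwise $T=(1-\theta)(1+T')$, with $T'$ independent of $\theta$. Condition on $\theta$ and apply (6) to $T'$ at $\lambda(1-\theta)$. Since $e^{\lambda(1-\theta)}-1\le(1-\theta)(e^\lambda-1)$,

$$\mathbb Ee^{3\beta\lambda T}\le e^{3\beta\lambda}\,e^{5\beta(e^\lambda-1)}\,\mathbb Ee^{-5\beta(e^\lambda-1)\theta}.$$

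By (5), the last factor is at most $e^{-3\beta\lambda}$, which proves (6).

It follows that $\mathbb Ee^{\beta\lambda R}\le n\exp(3\beta\lambda+10\beta e^\lambda)$. For $e^\lambda=\ln n/\ln\ln n$, the right side is $n^{1+o(1)}$. The Markov and Jensen inequalities finish the proof. ∎

### D. The Case of a Grid

Bounded degree and large diameter do not by themselves explain the smaller gain on a path.

**Proposition 7.** *On the square grid with $n$ nodes and $\mathrm{Gamma}(\beta)$ scores, $R=\Theta(\ln n)$ whp.*

The proof is in Appendix C.

## VI. Conclusion

We examined the optimality of random investment when the weighted cascade weights are replaced by normalized i.i.d. scores of finite mean. For a camp that knows only the graph, it persists on all undirected networks exactly for constant and Gamma scores.

For a camp that knows the weights, any fixed level of Gamma noise makes targeting unboundedly better on large connected networks, under linear influence and unbounded investment. The choice of graph changes this gain by a factor of at most $(1+o(1))\ln\ln n$, and that factor is attained. Under concave power influence, the expected gain stays bounded.

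### Future Work

We do not know whether the gain remains $O(\ln n)$ on all networks for other light-tailed scores, where the time reversal lemma is unavailable. It also remains open to describe all networks with gain of order $\ln n$, and to find the leading constant for the grid.

## Appendix A. Proof of Necessity in Proposition 1

Normalize $\mathbb E\xi=1$, and assume that $\mathbb Eq_i=1$ at every node of every tree.

**Step 1: A two-node identity.** Fix integers $A,B\ge3$. Join nodes 1 and 2, and give them $A-3$ and $B-3$ further neighbors, respectively. Call these neighbors hubs, and attach $D$ leaves to each hub. Couple the scores as $D$ increases by retaining all existing scores.

Nodes 1 and 2 have $A+1$ and $B+1$ slots. So $X=w_{12}$ and $Y=w_{21}$ have means $1/(A+1)$ and $1/(B+1)$.

Let $u$ be a hub attached to $i\in\{1,2\}$, and let $j$ range over its leaves. Eliminating the leaves from $\mathbf r=\mathbf 1+\mathbf w^T\mathbf r$ gives

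$$r_u=\frac{1+\sum_jw_{ju}+w_{iu}r_i}{1-\sum_jw_{uj}w_{ju}}.$$

Each leaf has four slots. By the strong law of large numbers, almost surely as $D\to\infty$,

$$\frac1D\sum_jw_{ju}\to\frac14,\qquad \sum_jw_{uj}w_{ju}\to\frac14,\qquad Dw_{ui}\to\xi_{(u,i)}.$$

Hence $w_{ui}r_u=\frac13\xi_{(u,i)}+o(1)+o(1)r_i$. Since $XY<1$, the pair $(r_1,r_2)$ converges almost surely to the solution of

$$\rho_1=\sigma_1+Y\rho_2,\qquad \rho_2=\sigma_2+X\rho_1. \tag{7}$$

Here $\sigma_i=1+\frac13\sum_u\xi_{(u,i)}$, summed over the hubs attached to $i$. The variables $\sigma_1,\sigma_2,X,Y$ are independent, with $\mathbb E\sigma_1=A/3$ and $\mathbb E\sigma_2=B/3$.

By exchangeability, the conditional mean of $w_{1g}$ given these four variables is $(1-X)/A$. The same holds at node 2 with $(1-Y)/B$. Fatou's lemma, applied to $q_1$ and $q_2$, therefore gives

$$\mathbb E[\rho_1(1-X)]\le A/3,\qquad \mathbb E[\rho_2(1-Y)]\le B/3.$$

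By (7), $\rho_1(1-X)+\rho_2(1-Y)=\sigma_1+\sigma_2$. Both inequalities are thus equalities. Substituting $\rho_1=(\sigma_1+Y\sigma_2)/(1-XY)$ in the first and rearranging,

$$B\,\mathbb E\frac{Y(1-X)}{1-XY}=A\,\mathbb E\frac{X(1-Y)}{1-XY}.$$

Now $B\,\mathbb E[Y(1-X)]$ and $A\,\mathbb E[X(1-Y)]$ both equal $AB/((A+1)(B+1))$. Subtract them from the two sides and multiply by $B$:

$$\mathbb E\left[(BY)^2\frac{X(1-X)}{1-XY}\right]=A\,\mathbb E\left[BY\frac{X^2(1-Y)}{1-XY}\right]. \tag{8}$$

**Step 2: Second moments.** Fix $A$ and let $B\to\infty$. Realize $Y$ as $\xi_0/(\xi_0+\dots+\xi_B)$, using one i.i.d. sequence independent of $X$. Then $BY\to\xi_0$ almost surely. Since $\mathbb E[BY]\to1$, Scheffé's lemma gives convergence in $L^1$.

Both fractions in (8) lie in $[0,1]$. The right side therefore tends to $A\,\mathbb EX^2$. Since $\mathbb E[X(1-X)]>0$, Fatou's lemma on the left shows that $\mu=\mathbb E\xi^2$ is finite.

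On the event $\xi_1+\dots+\xi_B\ge B/2$, we have $BY\le2\xi_0$. The complement has exponentially small probability, by the Chernoff bound for nonnegative variables, and $BY\le B$ always. So we may pass to the limit on the left as well. This gives $\mu\,\mathbb E[X(1-X)]=A\,\mathbb EX^2$, that is,

$$\mathbb EX^2=\frac{\mu}{(A+1)(A+\mu)}\qquad\text{for every }A\ge3. \tag{9}$$

**Step 3: Recovering the law.** If $\mu=1$, the scores are constant. Otherwise write $\mu=1+1/\beta$ with $\beta>0$, and let $\varphi(z)=\mathbb Ee^{-z\xi}$. The variable $X$ is one score divided by a sum of $A+1$ scores that includes it. Using $a^{-2}=\int_0^\infty ze^{-az}dz$, equation (9) becomes

$$\int_0^\infty z\varphi''(z)\varphi(z)^A\,dz=(\beta+1)\int_0^1(1-u^{1/\beta})u^A\,du .$$

The map $\varphi$ is a decreasing diffeomorphism from $(0,\infty)$ to $(0,1)$. Substitute $u=\varphi(z)$ on the left, and absorb a factor $u^3$ into both densities. We obtain two finite measures on $[0,1]$ with identical moments. They coincide, and their densities are continuous on $(0,1)$. Therefore

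$$z\varphi''=-(\beta+1)(1-\varphi^{1/\beta})\varphi'.$$

Add $\varphi'$ to both sides and integrate from zero. This gives

$$z\varphi'=-\beta\varphi+\beta\varphi^{1+1/\beta}.$$

Thus $\psi=\varphi^{-1/\beta}$ satisfies $z\psi'=\psi-1$, so $\psi-1$ is a constant multiple of $z$. Since $\varphi'(0)=-1$, we obtain $\varphi(z)=(1+z/\beta)^{-\beta}$, the Laplace transform of a Gamma law. ∎

## Appendix B. Proof of Proposition 4

Fix $0<\varepsilon<1/13$, and set

$$m=\left\lfloor\frac{(1-\varepsilon)\ln n}{3\beta\ln\ln n}\right\rfloor,\qquad s=\frac{6\beta}{\varepsilon},\qquad \mathcal A=\{R\ge3(1-13\varepsilon)m\}.$$

It suffices to prove $\mathbb P(\mathcal A)\to1$. Constants below depend only on $\beta$ and $\varepsilon$, and $n$ is large. Note that $e^{O(m)}=n^{o(1)}$. Let $U=\{u:d_u>m\}$.

### Case 1: $\sum_{u\in U}d_u\ge\sqrt n$

If $|U|\ge n^{1/4}$, take a direct funnel of width $m$ and strength $s$ into each node of $U$.

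Otherwise some node $u$ has degree at least $n^{1/4}$. Form as many disjoint groups of $m+1$ of its neighbors as possible. Each group provides a target and $m$ incoming arcs for a funnel of strength $s$ relayed through $u$.

Either way, we have at least $\lfloor n^{1/4}/(m+1)\rfloor$ funnels on disjoint slots. Each likelihood ratio has second moment $e^{O(m)}$, by (3) and the estimate following it. Under each boosted law, (4) and Chebyshev's inequality give, whp,

$$R\ge\frac{3(ms-m^{2/3})}{3\beta+s}\ge3(1-\varepsilon)m.$$

Claim 2, with $\Lambda=n^{1/8}$, settles this case.

### Case 2: $\sum_{u\in U}d_u<\sqrt n$

**Step 1: Many separated shortest paths.** A *route* is a finite sequence of successively adjacent nodes. Its *load* is the sum of their degrees, counted with repetition. Simple random walk follows a given route of load at most $z$ with probability at least $2^{-z}$, because $d\le2^d$. Such a route has at most $z$ entries. Summing over lengths,

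$$\text{at most }z2^z\text{ routes of load at most }z\text{ start at any given node.} \tag{10}$$

For a shortest path $P$, let $\partial P$ be the set of nodes outside $P$ with a neighbor on $P$. Put $\operatorname{span}(P)=|P|+|\partial P|$. A node on $P$ has at most two neighbors on $P$. A node outside has at most three, since otherwise it would provide a shortcut. Hence

$$\sum_{p\in P}(d_p+1)\le3\operatorname{span}(P). \tag{11}$$

Every node $i$ starts a shortest path of span at least $m$. Otherwise connectedness, (10) and (11) would give $n\le3m2^{3m}$, which is false. Choose such a path, and let $P_i=(p_1,\dots,p_l)$, with $p_1=i$, be its shortest initial segment of span at least $m$. By (11),

$$\sum_{k<l}(d_{p_k}+1)<3m. \tag{12}$$

If $P_i$ meets $U$, then either $i\in U$, or a route of load less than $3m$ leads from a neighbor of $U$ to $i$. By (10), this happens for at most $\sqrt n\,e^{O(m)}=o(n)$ nodes $i$. Discard them.

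Each remaining path has degrees at most $m$, load at most $4m$, and span between $m$ and $2m$. If two such paths intersect or are joined by an edge, a route of load at most $8m$ joins their starting nodes. By (10), greedy selection gives

$$J\ge ne^{-O(m)}=n^{1-o(1)}$$

paths that are pairwise disjoint and nonadjacent.

**Step 2: Turning a path into a channel.** Fix a selected path $P=(p_1,\dots,p_l)$. The *forward* slot of $p_k$ is $(p_k,p_{k-1})$ for $k>1$, and $(p_1,g)$ for $k=1$. For $k<l$, its *backward* slot is $(p_k,p_{k+1})$. All its other slots are *leaks*. Let $\mathcal C$ be the following event.

- For each $k<l$, the forward score of $p_k$ is at least 2, its backward score is at most 1, and each of its $d_{p_k}+1$ leak scores is at most $\varepsilon/m$.
- The forward score of $p_l$ is at least $m/\varepsilon$, and each of its at most $m+2$ leak scores is at most 1.

We have $\mathbb P(\xi\le z)\ge z^\beta/(e\,\Gamma(\beta+1))$ for $0<z\le1$, and $\mathbb P(\xi\ge m/\varepsilon)\ge e^{-O(m)}$. So (12) gives

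$$\mathbb P(\mathcal C)\ge m^{-3\beta m}e^{-O(m)}. \tag{13}$$

On $\mathcal C$, the sum of all leak weights is at most $3\varepsilon/2+2\varepsilon$.

Consider the walk on $P$ with the leaks removed and the remaining weights renormalized. It steps forward with probability at least $2/3$ and eventually stops at $(p_1,g)$. By gambler's ruin, after visiting a node it never returns there with probability at least $\frac23\cdot\frac12$. It therefore visits each node at most three times in expectation.

Couple the actual walk to this one until its first leak. The probability of a leak is at most three times the sum of the leak weights. Thus, on $\mathcal C$,

$$K_{p,(p_1,g)}\ge1-11\varepsilon\qquad\text{for every }p\in P. \tag{14}$$

**Step 3: Feeding the channel.** For each $j\in\partial P$, boost one arc from $j$ into $P$ by $s$. Also condition on $\mathcal C$. Call the resulting law $\mathbb Q$ and its likelihood ratio $L$. The boosts and the conditioning involve different scores, so (3) and (13) give

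$$\mathbb EL^2\le m^{3\beta m}e^{O(m)}\le n^{1-\varepsilon+o(1)}. \tag{15}$$

Apply Claim 1 under $\mathbb Q$, with $V=N\setminus P$ and $F$ the set of arcs from $V$ into $P$. The supplies are positive and satisfy

$$a_j=3\beta+\beta\,|\{p\in P:p\sim j\}|+s\mathbf 1_{\{j\in\partial P\}}\le6\beta+s=(1+\varepsilon)s.$$

Also $s|\partial P|\le\alpha_F=O(m)$.

Let $h_j$ be the probability that the walk from $j$ reaches $P$. By Chebyshev's inequality, whp under $\mathbb Q$,

$$\sum_{j\notin P}h_j\ge\frac{M_F}{(1+\varepsilon)s}\ge(1-\varepsilon)|\partial P|-m^{2/3}.$$

Combine this with (2), (14), the strong Markov property and $\operatorname{span}(P)\ge m$. Whp under $\mathbb Q$,

$$q_{p_1}\ge3(1-11\varepsilon)\Big(|P|+\sum_{j\notin P}h_j\Big)\ge3(1-13\varepsilon)m.$$

Thus $\mathbb Q(\mathcal A)\to1$, uniformly over the selected paths and over networks.

**Step 4: Returning to the original law.** The likelihood ratio for $P$ depends only on the slots of nodes in $P$ and on arcs entering $P$. These sets of slots are disjoint for disjoint, nonadjacent paths. The $J$ likelihood ratios are therefore independent. Claim 2 and (15), with $\Lambda=n^{1-\varepsilon/2}$, give $\mathbb P(\mathcal A)\to1$. ∎

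## Appendix C. Proof of Proposition 7

The upper bound is Proposition 3(a). For the lower bound, consider a box $\{0,\dots,2^k-1\}^2$ with $m=4^k$ nodes.

Let $\nu(a)$ be the exponent of 2 in $a$, with $\nu(0)=k$. Define the parent of $(a,b)\ne(0,0)$ by subtracting one from the coordinate with smaller $\nu$, choosing $a$ in a tie. This gives a spanning tree of the box rooted at $(0,0)$. Let $n_u$ be the number of descendants of $u$, including $u$.

The *level* $\max\{\nu(a),\nu(b)\}$ never decreases on the way to the root. If $u$ has level $j<k$, no coordinate can therefore be a multiple of $2^{j+1}$ on the way from a descendant to $u$. Hence $n_u\le4^{j+1}$, a bound that also holds for $j=k$. At most $2m2^{-j}$ nodes have level $j$, so

$$\sum_u\ln n_u=O(m). \tag{16}$$

At each node $u$, designate the arc to its parent, or the good camp's exit if $u$ is the root. Require the designated score to be at least 1, and each of the at most six other scores to be at most $1/(12n_u)$. By (16) and the bound on $\mathbb P(\xi\le z)$ used for (13), this event has probability at least $e^{-Cm}$, where $C>0$ depends only on $\beta$.

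On this event, a walk at $u$ misses the designated slot with probability at most $1/(2n_u)$. Exactly $n_u$ of the $m$ tree paths to the root pass through $u$. The failure probabilities of the $m$ walks thus sum to at most $m/2$. By (2), the root has $q\ge3m/2$.

Choose $m$ to be the largest power of 4 with $Cm\le\frac12\ln n$. The grid contains $\Theta(n/\ln n)$ disjoint boxes. Their events are independent, and each has probability at least $n^{-1/2}$. Whp one of them occurs, and then $R\ge3m/2=\Omega(\ln n)$. ∎
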